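# Two Mechanisms Suffice: Profit Maximization in Bilateral Trade without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A broker repeatedly intermediates between a seller and a buyer, and competes with the most profitable truthful mechanism in hindsight. Regret $\tilde O(\sqrt T)$ is attainable for i.i.d. and for smooth valuations, while arbitrary valuations force linear regret.

We show that the whole obstruction is one binary choice per round. We give a polynomial-time algorithm that announces two truthful mechanisms in each round and, when credited with the better one, has regret $\tilde O(\sqrt T)$ on every sequence of valuations. This rate is tight.

Rounding the two mechanisms to one solves the original adversarial problem: its minimax regret is $(6-4\sqrt2)\,T+\tilde O(\sqrt T)$. More generally, for bilateral trade and joint ads, the minimax $\alpha$-regret is $T$ times the value of a one-shot problem, up to $\tilde O(\sqrt T)$. The main tool is a form of algorithmic chaining over the history of a growing price menu. A variant gives $\tilde O(\sqrt T)$ regret in the random-order model and tolerates corruptions.

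## 1 Introduction

In bilateral trade, a seller and a buyer hold private valuations for a good, and a broker decides whether they trade and at which prices. The broker must use a dominant-strategy incentive compatible and individually rational mechanism, which we call *truthful*, and keeps the difference between the two prices. In the online version a new pair arrives in each of $T$ rounds, and the benchmark is the best fixed truthful mechanism.

The known guarantees against this benchmark rely on randomness in the valuations. Di Gregorio et al. [2025] obtain regret $\tilde O(\sqrt T)$ for i.i.d. valuations. Di Gregorio et al. [2026] obtain $\tilde O(\sqrt T/\sigma)$, in exponential time, against a $\sigma$-smooth adversary. For arbitrary sequences the known results are negative. No algorithm secures more than $2/3$ of the optimal profit [Di Gregorio et al., 2025], or more than $1/2$ of the optimal revenue in the related joint ads problem [Aggarwal et al., 2024]. These results leave open what can still be learned without smoothness, and how much profit is lost.

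### 1.1 Our Results

Consider a broker who posts a menu of price pairs and, if none is accepted, may make one *second offer*. This procedure is not truthful, and we use it as a relaxation. Its outcome always coincides with that of one of two truthful mechanisms fixed before the agents arrive.

Our main result is that the relaxation is learnable with no assumption on the valuations. The polynomial-time algorithm Two-Mech has regret $O(\sqrt T\log^{3/2}T)$ against the best truthful mechanism, on every sequence (Theorem 1). Any learner that announces two mechanisms per round has regret $\Omega(\sqrt T)$ (Proposition 1).

We then show that the relaxation captures the adversary's power exactly. Let $R_T^\alpha$ be the minimax regret of an ordinary, truthful broker against an $\alpha$ fraction of the optimum. Let $\gamma(\alpha)$ be the largest gap, over *known* distributions, between $\alpha$ times the profit with second offers and the optimal truthful profit. For every $\alpha\in[0,1]$, Theorem 2 gives
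$$\gamma(\alpha)\,T\;\le\; R_T^\alpha\;\le\;\gamma(\alpha)\,T+O(\sqrt T\log^{3/2}T).$$
Theorem 3 computes $\gamma$ for all $\alpha$ in joint ads, and for $\alpha\ge4/5$ in bilateral trade. In particular, the adversarial minimax regret of bilateral trade is
$$(6-4\sqrt2)\,T+\tilde O(\sqrt T).$$

Finally, one truthful algorithm attains this value and also has regret $\tilde O(\sqrt T)+O(K)$ on randomly ordered sequences with $K$ corrupted rounds (Theorem 4). Di Gregorio et al. [2025] asked about both random order and corruptions.

### 1.2 Technical Challenges

**There Is No Net.** The profit functions have unbounded fat-shattering dimension, which is why Di Gregorio et al. [2026] use smoothness to build their nets. We instead approximate the optimal mechanism from one side, by a menu that grows over time and borrows prices from past valuations. Precision $\varepsilon$ needs $O(1/\varepsilon)$ insertions. Running Hedge on all $T^{O(1/\varepsilon)}$ growth histories would give regret $\tilde O(T^{2/3})$ in exponential time.

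**Chaining over Space and Time.** A hierarchy of finer and finer grids is not suited to these histories, because even the largest jump in the menu can move $1/\varepsilon$ times. We chain over the tree that records the insertions. We cut it into pieces with constant-size descriptions, which may refer to valuations that have not yet arrived. Each piece has a default menu that no refinement beats by much in any round, and this permits large learning rates at fine scales.

**Rounding without Loss.** The minimax theorem turns second offers into a random truthful mechanism at a cost of $\gamma(\alpha)$ per round. Conversely, tiny perturbations of the valuations let the benchmark imitate any second-offer rule, while giving the learner no advantage.

### 1.3 Additional Related Work

**Repeated Bilateral Trade.** For the smaller class of posted prices, Brüstle et al. [2026] and Castiglioni et al. [2026] obtain regret $\tilde O(T^{2/3})$ from one-bit feedback. Azar et al. [2022] study $\alpha$-regret for the gain from trade. Writing profit as a sum along the boundary of the allocation region is due to Aggarwal et al. [2024]. Our lower bounds generalize the needle-in-a-haystack constructions of that paper and of Di Gregorio et al. [2025].

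**List Learning.** Moran et al. [2023] characterize online classification with lists of labels. Hanneke et al. [2025] observe that lists can make monotone functions with finitely many labels learnable online. Lemma 1 is an analogue of this phenomenon for mechanisms. Describing an expert by the rounds in which it errs goes back to Ben-David et al. [2009].

**Chaining.** Hierarchies of Hedge instances with scale-dependent learning rates come from Cesa-Bianchi et al. [2017], and were brought to this problem by Di Gregorio et al. [2026]. Cutting a tree into subtrees with one hole is a classical device [Brent, 1974].

## 2 Model and Preliminaries

We treat both problems in common coordinates $v=(x,y)\in X^2$, where $X=[\ell,1]$.

- In bilateral trade, with seller and buyer valuations $v_s,v_b\in[0,1]$, set $\ell=-1$, $x=1-2v_s$ and $y=2v_b-1$.
- In joint ads, two buyers with valuations $x,y$ share one good. Here $\ell=0$, and profit means *half* the revenue.

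Points are ordered coordinatewise, $\wedge$ is the coordinatewise minimum, distances are in $L^1$, and $s(P)=(P_x+P_y)/2$.

**Truthful Mechanisms.** We use the standard characterization by monotone allocations and threshold payments [Di Gregorio et al., 2026, Proposition 1]. A mechanism is a closed, upward-closed set $A\subseteq X^2$, possibly empty. Its prices are $a(y)=\min\{x':(x',y)\in A\}$ and $b(x)=\min\{y':(x,y')\in A\}$. Its profit is
$$f_A(v)=\tfrac12\big(a(y)+b(x)\big)\ \text{ if } v\in A,\qquad f_A(v)=0\ \text{ otherwise}.$$
In bilateral trade this is exactly the buyer's payment minus the payment to the seller.

A *menu* is a finite set $S\subset[\ell,2]^2$, and $v$ *accepts* $P$ if $P\le v$. The valuations that accept some point of $S$ form a mechanism. Its profit $f_S(v)$ is $s$ evaluated at the coordinatewise minimum of the accepted points.

For a finitely supported distribution $D$, let $\mathrm{opt}(D)=\max_A\mathbb E_D f_A$. A menu inside the support attains the maximum: the menu $A\cap\mathrm{supp}\,D$ makes the same trades as $A$ at weakly higher prices.

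**Regret.** In round $t$ the learner proposes a mechanism $A^t$, then observes $v^t$ and earns $f_{A^t}(v^t)$. Let $\mathrm{OPT}=\max_A\sum_tf_A(v^t)$ and
$$R_T^\alpha=\inf_{\text{learner}}\ \sup_{v^1,\dots,v^T}\Big(\alpha\,\mathrm{OPT}-\mathbb E\sum_{t=1}^Tf_{A^t}(v^t)\Big).$$
We assume $T\ge2$. Running times count operations on real numbers. Throughout,
$$H=\big\lceil\tfrac12\log_2(T/\ln T)\big\rceil,\qquad\varepsilon=2^{-H},\qquad d_h=6\cdot2^{-h},\qquad U=\varepsilon\mathbb Z\cap[\ell,2].$$

**Boxes and Chains.** A *box* is a pair $B=(P,Q)$ of distinct points with $P_x\le Q_x$ and $P_y\ge Q_y$. Its *corner* is $P\wedge Q=(P_x,Q_y)$, and its *size* $|B|$ is the distance from $P$ to $Q$. Its *column* is $[P_x,Q_x)$ and its *row* is $[Q_y,P_y)$. A valuation *meets* $B$ if $x$ is in the column or $y$ is in the row. It is *inside* $B$ if both hold.

A *chain across* $(P,Q)$ is a sequence of points from $P$ to $Q$ in which consecutive points form boxes. Repeated points are always dropped. Sizes add up along a chain. A chain is *complete* if it goes from $W=(\ell,2)$ to $W'=(2,\ell)$. Its total size is then at most $d_0=6$.

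In a complete chain $C$, each $v\in X^2$ has a unique *column box* $(P,Q)$ whose column contains $x$, and a unique *row box* $(P',Q')$ whose row contains $y$. There are three cases.

- If $y\ge P_y$, then $v$ is *above* $C$. It accepts the points from $Q'$ to $P$, so $f_C(v)=(Q'_x+P_y)/2$.
- If $Q_y\le y<P_y$, then $v$ is inside $(P,Q)$. It accepts no point of $C$, and the only corner it accepts is $P\wedge Q$.
- If $y<Q_y$, then $v$ is *below* $C$ and accepts no corner.

**Definition 1 (Second Offers).** The second-offer profit $g_C(v)$ equals $f_C(v)$, $s(P\wedge Q)$ and $0$ in these three cases, respectively.

Let $C^\circ$ be the menu of corners of $C$. Then $g_C(v)$ always equals $f_C(v)$ or $f_{C^\circ}(v)$. These are the two mechanisms of the title.

## 3 The Growing Chains

We work with a lower bound on $g_C$ that is a sum over boxes.

**Definition 2 (Credit).** In a *marked* chain, each box carries a *reach* $r\ge0$. A box $(P,Q)$ quotes prices to $v$ only if $v\ge P\wedge Q$, as follows.

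- If $x<Q_x$, it quotes a *column price*. This is $P_y$ when $y\ge P_y$ and $x<P_x+r$, and $Q_y$ otherwise.
- If $y<P_y$, it quotes a *row price*. This is $Q_x$ when $x\ge Q_x$ and $y<Q_y+r$, and $P_x$ otherwise.

The *credit* $w_C(v)$ is half the sum of all quoted prices.

A chain quotes at most one price of each kind. A price never exceeds the corresponding coordinate of $v$, so $|w_C|\le1$. For a complete chain, the credit equals $f_{C^\circ}$ when all reaches are $0$, and $g_C$ when all are infinite. It is nondecreasing in the reaches, so $w_C\le g_C$.

**Lemma 1.** For every sequence of valuations there are complete chains $C_1^\star\subseteq\dots\subseteq C_T^\star$, with all reaches equal to $\varepsilon$, such that:

1. every coordinate in $C_t^\star$ belongs to $U$ or is a coordinate of one of $v^1,\dots,v^{t-1}$;
2. every corner $M$ has $s(M)\ge-\varepsilon$;
3. $\sum_tw_{C_t^\star}(v^t)\ge\mathrm{OPT}-2\varepsilon T-12/\varepsilon$.

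*Proof.* Let $A$ be optimal. Intersecting $A$ with $\{s\ge0\}$ weakly raises prices and removes only trades with negative profit [Di Gregorio et al., 2025, Lemma 1]. So assume $s\ge0$ on $A$.

Let $A^+$ be the set of points of the plane that dominate a point of $A\cup\{W,W'\}$. Then $A^+\cap X^2=A$ and $s\ge0$ on $A^+$. Extend the prices $a,b$ to all arguments at least $\ell$ using $A^+$. Call a complete chain *faithful* if:

- (a) no point of $A^+$ is strictly smaller, in both coordinates, than a point of the chain;
- (b) $P+(\varepsilon,0)$ and $P+(0,\varepsilon)$ are in $A^+$ for every point $P$ of the chain;
- (c) $M+(\varepsilon,\varepsilon)\in A^+$ for every corner $M$.

Property (c) implies item 2. Call $v$ a *mistake* if $v\in A$, $v$ is inside a box $(P,Q)$, and either $b(x)\ge Q_y+2\varepsilon$ or $a(y)\ge P_x+2\varepsilon$. We first show that a faithful chain with reaches $\varepsilon$ satisfies
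$$w_C(v)\ge f_A(v)-2\varepsilon\qquad\text{whenever $v$ is not a mistake.}\tag{1}$$

If $v$ is below the chain, then $v\notin A$ by (a), so both the credit and the profit are $0$.

If $v$ is inside $(P,Q)$, the credit is $s(P\wedge Q)$. This is at least $-\varepsilon$, which suffices when $v\notin A$. When $v\in A$, it is at least $f_A(v)-2\varepsilon$ because $v$ is not a mistake.

If $v$ is above the chain, let $(P,Q)$ be its column box. When $x<P_x+\varepsilon$, the column price is $P_y\ge b(x)-\varepsilon$ by (b). Otherwise it is $Q_y\ge b(x)-\varepsilon$ by (c). By symmetry, $w_C(v)\ge\frac12(a(y)+b(x))-\varepsilon$. This settles $v\in A$. If $v\notin A$, then $a(y)>x$, so $a(y)+b(x)>x+b(x)\ge0$. This proves (1).

Let $C_1^\star$ consist of $W$, $W'$ and the maximal points of $U^2\setminus A^+$. Properties (a) and (b) are immediate. If (c) failed for a box $(P,Q)$, some maximal point would dominate $(P_x+\varepsilon,Q_y+\varepsilon)$. It would come after $P$ and before $Q$ in the chain, which is impossible.

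The chain changes only after a mistake. Suppose $v^t=(x,y)$ is a mistake inside $(P,Q)$ with $b(x)\ge Q_y+2\varepsilon$; the other case is symmetric. Insert $R=(x,\beta)$, where $\beta=\varepsilon\lfloor b(x)/\varepsilon\rfloor$. Since
$$P_x\le x<Q_x,\qquad Q_y+\varepsilon<\beta\le b(x)\le y<P_y,$$
the result is a chain. It satisfies (a) because $\beta\le b(x)$. It satisfies (b) because $R+(0,\varepsilon)\ge(x,b(x))$ and $R+(\varepsilon,0)\ge P\wedge Q+(\varepsilon,\varepsilon)$. It satisfies (c) because both new corners dominate the old one.

The value $\beta\in U\cap X$ was not previously the second coordinate of any point of the chain. So there are at most $2|U\cap X|\le6/\varepsilon$ mistakes. Each costs at most $2$, and (1) gives item 3. ∎

**The Insertion Tree.** Start with the box $(W,W')$, *born* at round $1$. Insert the other points of $C_T^\star$ one at a time, in order of appearance. A point that first appears in $C_t^\star$ splits a box. That box *dies* at round $t$, and its two children are born at round $t$. Leaves die at round $T+1$. The boxes of $C_t^\star$ are exactly those with birth $\le t<$ death.

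Let $B'=(P',Q')$ be in the subtree of $B=(P,Q)$. The *piece* $[B,B']$ is the subtree of $B$ without the proper descendants of $B'$. Its *weight* is $|B|-|B'|$. A whole subtree is a piece, by taking any of its leaves as $B'$.

If $B$ is born at $\tau$ and $B'$ dies at $\tau'$, the *footprint* of the piece at round $t$ is
$$\emptyset\ \text{ if }t<\tau,\qquad\{(P,Q)\}\ \text{ if }\tau\le t<\tau',\qquad\{(P,P'),(Q',Q)\}\ \text{ if }t\ge\tau',\tag{2}$$
where pairs of equal points are omitted. Footprints have three properties.

- **(F1)** The boxes of $C_t^\star$ that belong to the piece form one chain across each box of the footprint.
- **(F2)** If the weight is at most $d$, every point of such a chain is within $d$ of one of its endpoints. Indeed, the point lies between $P$ and $P'$, or between $Q'$ and $Q$.
- **(F3)** If the weight is at most $d$, the corner of each footprint box has $s\ge-\varepsilon-d$. Indeed, by (F2) some box of the chain starts within $d$ of the first endpoint and ends within $d$ of the second. Apply item 2 of Lemma 1 to that box.

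**Lemma 2.** There are partitions $\mathcal P_0,\dots,\mathcal P_H$ of the insertion tree into pieces, with $|\mathcal P_0|=1$ and $|\mathcal P_h|\le2^{h+3}$. Each piece of $\mathcal P_h$ has weight at most $d_h$ and, for $h<H$, is the union of at most five pieces of $\mathcal P_{h+1}$.

*Proof.* We show that a piece of weight $\omega>0$ splits into at most five pieces, each of weight at most $\omega/2$, with total weight at most $\omega$.

Let $B=B_0,\dots,B_k=B'$ be the path from $B$ to $B'$. Let $j<k$ be the largest index with $|B_0|-|B_j|\le\omega/2$. The pieces $[B_0,B_j]$ and $[B_{j+1},B_k]$ have weight at most $\omega/2$. What remains is the subtree of the sibling $G$ of $B_{j+1}$, and $|G|$ is $\omega$ minus those two weights.

Descend from $G$ as long as there is a child of size greater than $|G|/2$, ending at $G'$. Then $[G,G']$ and the subtrees of the children of $G'$, if any, have weight at most $|G|/2$ each and at most $|G|$ in total.

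Obtain $\mathcal P_{h+1}$ by splitting the pieces of $\mathcal P_h$ of weight greater than $d_{h+1}$. The total weight is at most $6$, so there are at most $2^{h+1}$ such pieces. Hence $|\mathcal P_{h+1}|\le|\mathcal P_h|+4\cdot2^{h+1}$. ∎

## 4 Hierarchical Second Offers

**The Default Chain.** A marked chain across $B=(P,Q)$ is *$\delta$-tame* if all its reaches are at most $\delta$ and each of its points is within $\delta$ of $P$ or of $Q$. One chain nearly dominates all tame chains, even when $B$ is large.

Let $\hat P=P-(0,\delta)$ if $P_y-Q_y>3\delta$, and $\hat P=P$ otherwise. Let $\hat Q=Q-(\delta,0)$ if $Q_x-P_x>3\delta$, and $\hat Q=Q$ otherwise. The *default chain* $\mathrm{def}_\delta(B)$ is $P,\hat P,\hat Q,Q$, with all reaches equal to $2\delta$.

**Lemma 3 (Domination).** Suppose $s(P\wedge Q)\ge-\delta$ and $C$ is a $\delta$-tame chain across $B$. For every $v$,
$$w_C(v)\le w_{\mathrm{def}_\delta(B)}(v)+3\delta\cdot\mathbb 1\{v\text{ meets }B\}.$$

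*Proof.* Both credits vanish unless $v$ meets $B$ and $v\ge P\wedge Q$, so assume this. A chain across $B$ with a corner accepted by $v$ quotes a column price exactly when $x<Q_x$, and a row price exactly when $y<P_y$. The default chain has such a corner, namely $P\wedge Q$.

If $v$ accepts no corner of $C$, then $v$ is inside $B$ and $w_C(v)=0$. The default credit is at least $s(P\wedge Q)\ge-\delta$, as required.

Otherwise the two chains quote the same kinds of prices. By symmetry, it suffices to show that the column price $\beta$ of $C$ exceeds the default one by at most $3\delta$. This is clear if $\beta\le Q_y+3\delta$.

If $\beta>Q_y+3\delta$, then $\beta=R_y$ for an endpoint $R$ of the quoting box, and $R$ must be within $\delta$ of $P$. Whichever endpoint it is, Definition 2 gives $x<R_x+\delta\le P_x+2\delta$. Therefore $x<\hat Q_x$. Also $y\ge\beta\ge P_y-\delta=\hat P_y$. So the box $(\hat P,\hat Q)$ quotes the column price $\hat P_y\ge\beta-\delta$. ∎

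**Nodes.** A *name* for a coordinate is either a value in $U$ or a pointer to one coordinate of some $v^t$. A *node* consists of:

- a level $h\in\{0,\dots,H\}$;
- two rounds $1\le\tau\le\tau'\le T+1$;
- named points $P,Q$, whose pointers refer to rounds before $\tau$;
- if $\tau'\le T$, named points $P',Q'$, whose pointers refer to rounds before $\tau'$.

The footprint of a node is given by (2). Its footprint at round $t$ is thus known before $v^t$ arrives. The *root* is the level-$0$ node with $(P,Q)=(W,W')$, $\tau=1$ and $\tau'=T+1$.

**Actions.** Every node has a *default action*. A node of level $h<H$ also has one action for each list of at most five nodes of level $h+1$. Such an action is *valid* at round $t$ if both of the following hold:

- the footprints of the listed nodes together form exactly one chain across each box of the node's own footprint;
- every point of these chains is within $d_h$ of an endpoint of its chain.

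**The Algorithm: Two-Mech.** Each node of level $h<H$ runs Hedge [Freund and Schapire, 1997] with learning rate $\eta_h=2^{h-H}\le1/2$. That is, it draws a surviving action with probability proportional to $\exp(\eta_h\cdot\text{past reward})$. Round $t$ has three steps.

1. Permanently delete each node whose footprint contains a pair that is not a box. Permanently delete each action that is invalid or lists a deleted node.
2. Announce the output $C^t$ of the root, defined recursively. A node that draws its default action outputs $\mathrm{def}_{2d_h}(B)$ for each box $B$ of its footprint. Otherwise it concatenates the outputs of the listed nodes.
3. Observe $v^t$. At every surviving node, reward each action with the expected credit, at $v^t$, of the output it would have produced.

There are $O(T^{10})$ nodes per level, and at most $N=T^{O(1)}$ actions per node. Credit is additive, so the rewards can be computed level by level, starting from level $H$. The output has $O(5^H)$ boxes. The running time is therefore polynomial.

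By downward induction, a level-$h$ node outputs chains with reaches at most $4d_h$, whose points are within $2d_h$ of an endpoint. The default action has this property by definition. Any other action gives distances at most $d_h+2d_{h+1}=2d_h$ and reaches at most $4d_{h+1}=2d_h$. In particular:
$$\text{every non-default action at level $h$ outputs $2d_h$-tame chains.}\tag{3}$$

**The Analysis of Two-Mech.** Fix the valuations. By item 1 of Lemma 1, each piece of $\mathcal P_h$ is described by a level-$h$ node with the same footprints, and we identify the two. The piece in $\mathcal P_0$ is the root.

By (F1) and (F2), the action that lists the parts of a piece in $\mathcal P_{h+1}$ is always valid, so it is never deleted. By (F1), the footprints of $\mathcal P_h$ form a complete chain in every round. Hence $v^t$ meets at most two footprint boxes at each level.

**Lemma 4 (Local Regret).** Consider a node of $\mathcal P_h$ with $h<H$. Let $n$ count the pairs $(t,B)$ such that $B$ is in its footprint at round $t$ and $v^t$ meets $B$. Its regret against any action that is never deleted is at most $2\ln N/\eta_h+12\eta_hd_hn$.

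*Proof.* Write $\eta=\eta_h$. Let $l_t(i)\in[0,2]$ be the largest reward of a surviving action in round $t$, minus the reward of action $i$. Let $\bar l_t$ be its mean under Hedge, and let $L(i)$ and $\bar L$ be the sums over time.

Hedge is equivalent to using weights $\exp(-\eta\sum_{t'<t}l_{t'}(i))$. We have $e^{-\eta l}\le1-\eta(1-\eta)l$ for $l\in[0,2]$, and deletions only remove weight. So round $t$ multiplies the total weight by at most $\exp(-\eta(1-\eta)\bar l_t)$. For every action $i$ that is never deleted, this gives
$$(1-\eta)\bar L\le L(i)+\ln N/\eta.$$

By (F3) and (3), Lemma 3 applies with $\delta=2d_h$. The default action therefore has total loss at most $6d_hn$, and $\bar L\le12d_hn+2\ln N/\eta$. Finally,
$$\bar L-L(i)\le\ln N/\eta+\eta\bar L\le2\ln N/\eta+12\eta d_hn.\qquad∎$$

**Theorem 1.** In bilateral trade and in joint ads, Two-Mech runs in polynomial time and, on every sequence of valuations,
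$$\mathbb E\sum_{t=1}^Tg_{C^t}(v^t)\ge\mathrm{OPT}-O(\sqrt T\log^{3/2}T).$$

*Proof.* Let $F_h$ be the expected credit of the outputs of the nodes of $\mathcal P_h$, summed over nodes and rounds. Sum Lemma 4 over $\mathcal P_h$. The counts $n$ add up to at most $2T$, so
$$F_{h+1}-F_h\le2^{h+3}\cdot\frac{2\ln N}{\eta_h}+24\eta_hd_hT=\frac{16\ln N}\varepsilon+144\,\varepsilon T.$$

At level $H$, the part of $C_t^\star$ across each footprint box is $2d_H$-tame by (F2). Lemma 3 gives
$$F_H\ge\sum_tw_{C_t^\star}(v^t)-72\,\varepsilon T.$$
Together with Lemma 1, this yields $F_0\ge\mathrm{OPT}-O\big(H(\varepsilon T+\varepsilon^{-1}\log T)\big)$. The claim follows from $g_{C^t}\ge w_{C^t}$ and the choice of $\varepsilon$. ∎

The law of $C^t$ depends only on past valuations. The guarantee therefore also holds against adaptive adversaries.

## 5 From Second Offers to the Exact Minimax Regret

For $\alpha\in[0,1]$, define the one-shot gap
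$$\gamma(\alpha)=\sup_{C,D}\big(\alpha\,\mathbb E_Dg_C-\mathrm{opt}(D)\big),$$
where $C$ ranges over complete chains and $D$ over finitely supported distributions on $X^2$.

Our lower bounds use bisection. Given bits $\chi_1,\dots,\chi_T$, put $\theta_t=2^{-t}+\sum_{i<t}\chi_i2^{-i}\in(0,1)$. Then $\theta_t$ depends only on earlier bits, and for $t<t'\le T+1$,
$$\theta_t<\theta_{t'}\ \text{ if }\chi_t=1,\qquad\theta_t>\theta_{t'}\ \text{ if }\chi_t=0.\tag{4}$$

**Theorem 2.** In both problems, for every $\alpha\in[0,1]$,
$$\gamma(\alpha)T\le R_T^\alpha\le\gamma(\alpha)T+O(\sqrt T\log^{3/2}T).$$
A polynomial-time algorithm attains the upper bound.

*Proof.* For a complete chain $C$, take the product of its set of first coordinates and its set of second coordinates. Let $V_C$ be the part of this grid in $X^2$. Rounding $v$ down to $V_C$ preserves $g_C(v)$, and it preserves $f_S(v)$ for every menu $S\subseteq V_C$.

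*Upper bound.* Apply the minimax theorem to the finite game with payoff $f_S(v)-\alpha g_C(v)$, where $S\subseteq V_C$ and $v\in V_C$. Its value is at least $-\gamma(\alpha)$. So there is a random menu $S$ with
$$\mathbb Ef_S(v)\ge\alpha g_C(v)-\gamma(\alpha)\qquad\text{for all }v\in X^2.\tag{5}$$
Propose this menu for $C=C^t$, and apply Theorem 1.

The menu is found by a linear program in the trade probabilities $z:V_C\to[0,1]$, constrained to be nondecreasing. Any such $z$ is realized by $S=\{z\ge\xi\}$ with $\xi$ uniform in $[0,1]$. If $x_1<x_2<\cdots$ are the first coordinates, the expected first price at $(x_i,y)$ is
$$\sum_{j\le i}x_j\big(z(x_j,y)-z(x_{j-1},y)\big),\qquad z(x_0,\cdot)=0,$$
and the second is symmetric. Rounding the prices and the right-hand sides to multiples of $1/T$ gives a program of polynomial bit size, at a cost of $O(1/T)$ per round.

*Lower bound.* Fix $C$ and $D$. We may assume that $D$ is supported on $V_C$, since rounding down preserves $\mathbb E_Dg_C$ and cannot increase $\mathrm{opt}(D)$.

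For $\theta\in[0,1]$, let $\psi_\theta(u)=(1-\delta)u+\delta(\theta,\theta)$. This maps $X^2$ into itself and moves each coordinate by at most $2\delta$. Take $\delta>0$ so small that strict inequalities between coordinates of $V_C$ survive, whichever values of $\theta$ are used on the two sides.

Draw $u^1,\dots,u^T$ independently from $D$. Let $\chi_t=1$ exactly when $u^t$ is above $C$, and present $v^t=\psi_{\theta_t}(u^t)$.

Given the past, $\theta_t$ is fixed. The map $\psi_{\theta_t}$ is an order isomorphism between the supports, and optimal menus lie in the support. So any learner earns at most $\mathrm{opt}(D)+2\delta$ per round in expectation.

In hindsight, take the menu with a point $\psi_0(P)$ for each $P\in C\cap X^2$, and a point $\psi_{\theta_{T+1}}(M)$ for each corner $M\in X^2$. The valuation $v^t$ accepts $\psi_0(P)$ exactly when $u^t$ accepts $P$. For corners we use (4).

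- If $\chi_t=0$, then $v^t$ accepts the image of $M$ exactly when $u^t$ accepts $M$.
- If $\chi_t=1$, then $v^t$ accepts the image of $M=P\wedge Q$ only when $u^t$ exceeds $M$ strictly in both coordinates. Since $u^t\in V_C$, it then accepts both $P$ and $Q$. So the corner does not lower either price.

In both cases the menu earns at least $g_C(u^t)-2\delta$. Averaging over the sequence gives $R_T^\alpha\ge T(\alpha\mathbb E_Dg_C-\mathrm{opt}(D)-4\delta)$. Let $\delta\to0$ and take the supremum. ∎

**Theorem 3.** In both problems,
$$\gamma(\alpha)=\big(2\sqrt\alpha-\sqrt{1+\alpha}\big)^2\qquad\text{for }\alpha\in[4/5,1],$$
so $\gamma(1)=6-4\sqrt2$. In joint ads, moreover, $\gamma(\alpha)=\max\{0,(2\alpha-1)/3\}$ for $\alpha\in[0,4/5]$.

*Proof. Lower bounds.* Let $p\in[1/3,1)$, $m=2p/(1+p)$ and $c=2m-1\in[0,1)$. Let $D$ put mass $p$ on $(1,1)$, and mass $(1-p)/2$ on each of $(c,1)$ and $(1,c)$.

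A nonempty menu in the support contains zero, one or two of the last two points. It then earns $p$, $m(1+p)/2$ or $(1-p)m+pc$, respectively. All three equal $p$, so $\mathrm{opt}(D)=p$.

The chain $W,(c,2),(1,1),(2,c),W'$ has $\mathbb E_Dg_C=p+(1-p)m$. Hence
$$\gamma(\alpha)\ge5\alpha+1-(1+\alpha)(1+p)-\frac{4\alpha}{1+p}.$$
For $\alpha\ge4/5$, choosing $1+p=2\sqrt{\alpha/(1+\alpha)}$ gives the first formula. Choosing $p=1/3$ gives $(2\alpha-1)/3$. In joint ads, the point mass at $(0,0)$ gives $\gamma\ge0$.

*Upper bounds.* Given $C$, form a menu from its points and add each corner $M$ with a probability $z$ that depends only on $s=s(M)$. A valuation inside the box of $M$ yields expected profit $zs$. A valuation above $C$, whose column box $(P,Q)$ has corner $M$, has expected second price $P_y-z(P_y-M_y)$, where $P_y\le1$. The first price is symmetric.

It follows that $\mathbb Ef_S\ge\alpha g_C-\rho$ everywhere, and so $\gamma(\alpha)\le\rho$, provided that $\rho\ge0$ and for all $M\in X^2$ and $\beta\in[M_y,1]$,
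$$zs\ge\alpha s-\rho\qquad\text{and}\qquad z(\beta-M_y)\le(1-\alpha)\beta+\rho.\tag{6}$$

For $\alpha\ge4/5$, let $\rho=(2\sqrt\alpha-\sqrt{1+\alpha})^2$, so that $\rho\ge1/5\ge1-\alpha$. Set $z=\alpha-\rho/s$ if $s>\rho/\alpha$, and $z=0$ otherwise. The first inequality in (6) holds by construction.

The right side of the second is nonnegative, which settles $z=0$ and $\beta=M_y$. By linearity in $\beta$, only the case $z>0$, $\beta=1$ remains. Since $M_y\ge2s-1$,
$$z(1-M_y)\le2\Big(\alpha-\frac\rho s\Big)(1-s)\le2(\sqrt\alpha-\sqrt\rho)^2=1-\alpha+\rho.$$

In joint ads $M_y\ge0$, so (6) also holds with $z=\alpha=1/2$ and $\rho=0$. There $g_C\ge0$, so $\gamma$ is nondecreasing and vanishes on $[0,1/2]$. It is convex, being a supremum of affine functions, and $\gamma(4/5)=1/5$. This gives $\gamma(\alpha)\le(2\alpha-1)/3$ on $[1/2,4/5]$. ∎

For joint ads, tossing a fair coin between the two mechanisms of Two-Mech earns $\mathrm{OPT}/2-\tilde O(\sqrt T)$. This meets the barrier of Aggarwal et al. [2024].

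Two further results are proved in the appendices.

**Proposition 1.** In bilateral trade, a learner that announces two mechanisms per round and is credited with the better one has worst-case regret $\Omega(\sqrt T)$.

**Theorem 4.** In both problems, a single polynomial-time truthful algorithm has:

1. regret at most $\gamma(1)T+\tilde O(\sqrt T)$ on every sequence;
2. expected regret $\tilde O(\sqrt T)+O(K)$ when any $T$ valuation pairs are ordered uniformly at random and an adversary, seeing the order, replaces at most $K$ of them;
3. expected regret $\tilde O(\sqrt T/\sigma)$ against each fixed mechanism when every $v^t$ has density at most $1/\sigma$ with respect to the uniform distribution.

## 6 Conclusion and Future Directions

Arbitrary valuations prevent the broker from learning only one thing: which of two mechanisms to use in the current round. Everything else can be learned at rate $\tilde O(\sqrt T)$, and the cost of that choice is the value of a one-shot problem.

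Three questions remain. We have no closed form for $\gamma(\alpha)$ in bilateral trade when $\alpha<4/5$. The $\sqrt T$ rate is tight in Theorem 1, but we do not know whether the remainder in Theorem 2 is. Finally, the running time is a polynomial of very high degree, and a practical algorithm would need a smaller family of nodes.

## A Tightness for Two Mechanisms

*Proof of Proposition 1.* We use the original coordinates $(v_s,v_b)$. Let $\lambda=1/(4\sqrt T)$, and maintain a level $Y$, initially $1$. In each round the buyer's valuation is:

- $1/4$ with probability $1/2$;
- $Y-\lambda$ with probability $\lambda$, in which case $Y$ drops to this value;
- $Y$ otherwise.

Drops are disabled once $Y<3/4$. The expected total drop is at most $\lambda^2T=1/16$, so with probability at least $3/4$ they are never disabled.

Let $\chi_t=1$ exactly when the buyer's valuation is $1/4$, and let the seller's valuation be $\delta\theta_t$. By (4), along the realized sequence the buyer's valuation is a nondecreasing function of the seller's. The menu of all $T$ realized pairs therefore earns at least $v_b^t-\delta$ in round $t$.

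Given the past, the seller's valuation is fixed. Each announced mechanism thus posts one price to the buyer, and earns at most that price when it is accepted. Raising each price to the next possible valuation, if there is one, only improves this bound. While drops are enabled, one of the three valuations is then not a posted price. The expected shortfall from $v_b^t$ is at least
$$\min\big\{\tfrac18,\ \lambda(Y-\lambda-\tfrac14),\ (\tfrac12-\lambda)\lambda\big\}\ge\lambda/4.$$
The expected regret is at least $\frac3{64}\sqrt T-\delta T$, and $\delta>0$ is arbitrary. ∎

## B Random Order and Corruptions

**A Truthful Variant.** Fix a set $Z\supseteq U$ of $O(T)$ known coordinates. Run Two-Mech using only the level-$h$ nodes whose footprint is one fixed box of size at most $d_h$ with coordinates in $Z$. Set all reaches to $0$. Each default chain is now the box itself. Lemma 3 still holds, because its proof uses reaches only for boxes with a side longer than $3\delta$. The credit of the output is the profit of its corner menu, which the variant proposes.

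Let $C$ be a complete chain with coordinates in $Z$, boxes of size at most $3\varepsilon=d_H/2$, and corners with $s\ge-\varepsilon$. A run of consecutive boxes of total size at most $d_h$, with $h<H$, can be cut greedily into at most four runs of size at most $d_{h+1}$. This gives partitions with the counts of Lemma 2, in which each run has its spanning box as footprint and (F1)–(F3) hold. The proof of Theorem 1 then bounds the regret against $C^\circ$ by $\tilde O(\sqrt T)$, over any $T$ or fewer rounds.

**The Comparator.** Let $A$ be a mechanism with $s\ge0$ on $A$. We simplify it in the spirit of Aggarwal et al. [2024] and Di Gregorio et al. [2025]. Take the lowest point of $A^+$ on each line $x-y\in\varepsilon\mathbb Z$, from $W$ to $W'$. No point of $A^+$ is strictly below one of these in both coordinates. They therefore form a faithful chain whose boxes have size $\varepsilon$.

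This chain has no mistakes, and lowering its reaches to $0$ costs at most $\varepsilon$. By (1), its corner menu earns at least $f_A-3\varepsilon$ everywhere.

Round each coordinate $r$ of the chain up to the nearest $r^+\in Z$. The result is a chain $C$ of the kind above. Call a round *bad* if a coordinate of $v^t$ lies in one of the $O(1/\varepsilon)$ intervals $[r,r^+)$. In other rounds, rounding preserves the accepted corners and weakly raises prices. So the variant's regret against $A$ is at most $\tilde O(\sqrt T)$ plus twice the number of bad rounds.

*Proof of Theorem 4.* Restart the variant in each epoch $[2^e,2^{e+1})$. Let $Z$ consist of $U$, the multiples of $1/T$ in $X$, and all coordinates seen earlier. Use Hedge to choose between its proposal and that of Theorem 2 with $\alpha=1$. This costs $O(\sqrt T)$ and gives item 1. It remains to count bad rounds.

For item 2, fix an agent, an epoch $e\ge1$ and an interval $J$. Let $n_e(J)$ count that agent's original valuations in $J$ during epoch $e$. Condition on the set of pairs placed in epochs $e-1$ and $e$, and put $n=n_{e-1}(J)+n_e(J)$. Then $n_{e-1}(J)$ is hypergeometric with mean at least $n/3$. Hoeffding's inequality for sampling without replacement [Hoeffding, 1963] gives
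$$\mathbb P\big(n_{e-1}(J)\le n/6\big)\le e^{-n/18}.$$
Intervals select only $O(T^2)$ different sets of valuations. So, with probability at least $1-1/T$, we have $n_e(J)\le6n_{e-1}(J)+O(\log T)$ for both agents and all $e$ and $J$.

The intervals $[r,r^+)$ of epoch $e$ are pairwise nested or disjoint, so keep only the maximal ones. They contain no point of $Z$. Hence every original valuation of epoch $e-1$ in them was replaced. If $K_e$ rounds of epoch $e$ are replaced, that epoch has at most $K_e+12K_{e-1}+O(\varepsilon^{-1}\log T)$ bad rounds, whatever $A$ is. Summing over epochs gives item 2.

For item 3, fix $A$. The part of $[r,r^+)$ in $X$ lies in the fixed interval $[r,r+1/T)$. Each round is therefore bad with probability $O(1/(\varepsilon\sigma T))$, and the expected number of bad rounds is $O(\sqrt T/\sigma)$. ∎
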